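# Can a Loss Function Do the Work of a Deep Network? Application to Label Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) on a suitably built deep network can reproduce any polynomial-time learning algorithm. This paper proves that the loss function can take the place of the network. We study models with randomized features whose logits are affine in the weights. We ask when plain SGD on such a model can reproduce every efficient algorithm that returns a linear classifier, within a training budget polynomial in the size of that algorithm. Under an identifiability assumption, this is possible exactly when the loss, averaged over the class prior, is not convex in the logits. Every bounded loss then qualifies, including the generalized Jeffries-Matusita (GJM) loss proposed for age estimation. The Kullback-Leibler (KL) loss does not. As a consequence, GJM solves an ordinal estimation task from polynomially many examples, while every convex loss needs exponentially many as long as its stability-based generalization bound is informative. In short: *a loss is either convex on average or universal.*

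## 1. Introduction

Age estimation systems are often trained to output a distribution over ages, and their designer must choose how to compare this output with the label. Akbari et al. (2021) replaced the usual KL divergence by the bounded GJM loss and observed better accuracy on unseen data. They raised a general question: which property of a loss determines how well SGD generalizes?

Their answer rests on uniform stability (Bousquet & Elisseeff, 2002; Hardt et al., 2016). It compares upper bounds on the gap between training and test loss. They leave open the optimization error and the connection with the mean absolute error (MAE). It therefore remains to be decided whether one loss lets SGD learn something that another does not.

We study this question for linear models, where the loss, viewed as a function of the logits, is the only source of nonlinearity. Our main result is a dichotomy. If the class-averaged loss is convex, SGD cannot react to an individual example until its budget is proportional to the sample size. If it fails to be convex anywhere, however slightly, then suitable features let SGD extract individual examples, run an arbitrary circuit on them, and store the result in its weights. No hidden layer is involved.

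Our second contribution concerns test error. With GJM, a linear model can match any polynomial-time learner of linear classifiers with polynomially bounded integer weights, using the same number of examples. We also separate GJM exponentially from all convex losses in terms of MAE. The advantage comes from the instability of GJM.

## 2. Related Work

Convex surrogates have known limitations under label noise (Long & Servedio, 2010), through statistical queries (Feldman et al., 2017), and in terms of dimension (Chornomaz et al., 2024). For bounded losses, Auer et al. (1995) showed that a single neuron can have exponentially many local minima. Our result shows that such minima can be arranged to compute.

Circuits have been encoded in gradient methods before. Fearnley et al. (2021) design the objective, and Chatziafratis et al. (2019) design the sequence of training examples. In our setting, both the loss and the data are given.

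The closest results are the universality theorems of Abbe & Sandon (2023) and Abbe et al. (2021), who build networks on which gradient descent simulates a given learner. We borrow their goal and, from the latter paper, the idea of recovering examples from exact counts. There are two differences. i) Their computation is carried out by hidden layers, whereas our model equals its own linearization. Gradient learning can be much stronger than learning with a linearized model (Malach et al., 2021). We show that, under a non-convex loss, linearity limits the final predictor but not the computation that selects it. ii) We characterize the losses for which this happens.

Our arguments for convex losses are adaptations of known ones. They use a comparison of trajectories as in Amir et al. (2022) and the orthogonality of parities (Kearns, 1998). The new part is the universality of non-convex losses.

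## 3. Problem Formulation

An example is a pair $z=(x,y)$. The input $x$ is a bit string of fixed length, and $y$ belongs to a finite set $\mathcal Y$ of labels. There are $K\ge2$ classes, or ages.

In label distribution learning (Geng, 2016), age $a$ is encoded as the probability vector $y^a$ with $y^a_k\propto e^{-(a-k)^2/2\sigma^2}$. We allow $\sigma=0$, which gives one-hot labels. A model produces logits $u\in\mathbb R^K$ and the distribution $\hat y=\operatorname{softmax}(u)$. It predicts the first index at which $u$ is largest.

**Definition 1 (Linear Model).** *A linear model has logits*
$$u(w,x,\xi)=b(x,\xi)+J(x,\xi)\,w,\qquad w\in\mathbb R^n,$$
*where $b$ and $J$ are fixed, and the random variable $\xi$ is drawn afresh at each use.*

The variable $\xi$ plays the role of data augmentation. It has the same law in training and testing. The features never see the label or any other example.

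Given a training set $\mathcal S$ of size $N$ and a loss $\ell(u,y)$, SGD starts at $w_0=0$ and makes $T$ updates
$$w_{t+1}=w_t-\lambda\,J(x_t,\xi_t)^{\top}\nabla\ell\big(u(w_t,x_t,\xi_t),y_t\big).\tag{1}$$
Each $(x_t,y_t)$ is drawn independently and uniformly from $\mathcal S$. The training time is $\tau=\lambda T$. We write $D_{\mathcal S}(w)$ for the mean of the stochastic gradient in (1) at the point $w$. Unmarked norms are Euclidean.

## 4. Preliminaries

A comparison between losses should not depend on how they are scaled. We use the following measure of training effort.

**Definition 2 (Budget).** *Let $\gamma$ bound the norm of every stochastic gradient. Suppose that, for every $x$, the law of the predicted class is $\Lambda$-Lipschitz in $w$ in total variation. The budget $B$ and the certificate $\Gamma$ are*
$$B=\Lambda\gamma\tau,\qquad \Gamma=B\,(N^{-1/2}+T^{-1/2}).$$

Up to constants and confidence factors, $\Gamma$ is the stability term in the generalization bound of Akbari et al. (2021, Theorem 5). One of their two factors $\gamma$ has become $\Lambda$, because we evaluate predictions instead of the training loss.

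**Definition 3 (Learner).** *A learner of size $M$, on inputs of at most $M$ bits, consists of:*

- *a filter that accepts or rejects each input;*
- *a feature map $\phi$ with at most $M$ coordinates, each an integer in $[-M,M]$;*
- *a Boolean circuit of size at most $M$ that maps the sorted list of accepted training examples to an integer matrix $W$ with entries in $[-M,M]$.*

*It predicts the first index at which $W\phi(x)$ is largest. A training set is admissible if at most $M$ examples are accepted and their list fits the circuit's input.*

With a filter that accepts everything, this covers any efficient algorithm with an output of the stated form. Other filters let a learner work on a small part of a large training set.

**Definition 4 (Universality).** *Let $\mathcal Q$ be a set of priors on $\mathcal Y$. A loss is $\mathcal Q$-universal if there is a polynomial $p$ with the following property. For every learner of size $M\ge10$ and every $N\le2^M$, there are a linear model and a time $\tau$, with $n\le p(M)$ and $B\le p(M)$, such that*
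$$\Pr[\text{the trained model and the learner agree at }x]\ge1-1/M$$
*for every $x$, every $T\ge N^2p(M)$, and every admissible $\mathcal S$ of size $N$ whose label frequencies are within $\ell_1$-distance $1/p(M)$ of $\mathcal Q$.*

Intuitively, a universal loss lets SGD reproduce the learner on each training set, with no assumption on how the inputs were generated.

## 5. Loss Functions

Our two main examples are
$$\ell_{KL}=\sum_k y_k\log\frac{y_k}{\hat y_k},\qquad \ell_{GJM}=\sum_k|y_k^\alpha-\hat y_k^\alpha|^{1/\alpha},\quad 0<\alpha<1.$$
Both are convex in $\hat y$. From now on, convexity refers to the logits, in which KL is convex and GJM is not. For $c\in\mathbb R^{\mathcal Y}$, put $\ell_c=\sum_yc_y\,\ell(\cdot,y)$. All proofs are in the supplementary material.

### Loss Function Properties

**Assumption 1.** *The loss is nonnegative and continuously differentiable in $u$, with bounded gradient. The vector fields $\nabla\ell(\cdot,y)$, $y\in\mathcal Y$, are linearly independent.*

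The independence condition says that gradients identify the labels that produced them.

**Lemma 1.** *For every $K\ge2$, $\sigma\ge0$ and $\alpha\in(0,1)$, the GJM loss is bounded and satisfies Assumption 1.*

Random features average shifted and rescaled copies of the loss. To describe these averages, let $\bar\ell(u,y)=\mathbb E\,\ell(u+\sigma_0g,y)$, where $g$ is standard Gaussian. A *blend* is a finite sum
$$G(t,y)=\sum_l\omega_l\,\bar\ell(b_l+te_l,y),\qquad \omega_l\ge0,\quad b_l,e_l\in\mathbb R^K.$$
Blends of a convex loss are convex. The next lemma shows that convexity is the only obstruction to prescribing their derivatives.

**Lemma 2.** *Let Assumption 1 hold, and let $\mathcal Q$ be a single prior or the set of all priors. Suppose that $\ell_c$ is non-convex for every nonzero $c\in\operatorname{span}\mathcal Q$. Then there is $\sigma_0>0$ such that, for any reals $(r_y)_{y\in\mathcal Y}$ and $r^{(2)},\dots,r^{(5)}$, some blend satisfies*
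$$\partial_tG(0,y)=r_y\quad(y\in\mathcal Y),\qquad \sum_yq_y\,\partial_t^iG(0,y)=r^{(i)}\quad(q\in\mathcal Q,\ 2\le i\le5).$$

## 6. Stability and Universality

We first record the form of stability that convexity provides.

**Lemma 3.** *Let $\bar w_0=0$ and $\bar w_{t+1}=\bar w_t-\lambda\bar g_t$ be deterministic, with $\|\bar g_t\|\le\gamma$. Let $\mathcal S$ be fixed or random. Suppose that, for all $w$ and $t$,*
$$\langle D_{\mathcal S}(w)-\bar g_t,\,w-\bar w_t\rangle\ge-\eta_t(\mathcal S)\,\|w-\bar w_t\|,\qquad \mathbb E\,\eta_t^2\le\eta^2.$$
*Then $\mathbb E\|w_T-\bar w_T\|\le2\tau\eta+2\gamma\tau/\sqrt T$.*

We next build a potential with the opposite behavior. Consider a circuit with real inputs $s$. Each gate is a literal, $[s>0]$ or $[s<0]$, or the AND or OR of two earlier gates. Give each input and each gate one coordinate of $w\in\mathbb R^n$, and write $v_j$ for the coordinate of gate $j$. Its activity is
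$$A_j=\tfrac12(s^2\pm s^3)\ \ \text{(literal }[\pm s>0]\text{)},\qquad A_j=v_a^2v_b^2\ \ \text{(AND)},\qquad A_j=v_a^2+v_b^2\ \ \text{(OR)}.$$
Define the polynomial
$$V(w)=\sum_s\Big(\frac{s^4}4-\frac{s^2}2\Big)+\sum_j\Big(\frac{\rho v_j^2}2-\frac{v_j^3}3+\frac{v_j^4}4-\rho^2v_jA_j\Big),\tag{2}$$
which has degree at most five.

**Lemma 4.** *Let $0<\rho\le1/(1000nM)$, $1\le N\le2^M$ and $\nu=\rho^3/N$. Let $\kappa\in\mathbb R^n$ vanish on gates and satisfy $1\le|\kappa_s|\le2M$ on inputs. Suppose that a Lipschitz path with $w(0)=0$ obeys*
$$\|\dot w+\nabla V(w)-\nu\kappa\|_\infty\le\rho^3\big(\|w\|_\infty+\nu\big)\tag{3}$$
*at almost every time at which $\|w\|_\infty\le2$. Then, from time $t_*=5n/\rho^2$ on, every $v_j$ is within $2\rho$ of the Boolean value of gate $j$ on input $\kappa$.*

Intuitively, each input starts at the top of a hill and amplifies a push of order $1/N$ in logarithmic time. Each gate starts in a shallow well and falls into a deep one when its predecessors do. Lemma 2 lets a linear model imitate this potential, which yields our main result.

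**Theorem 1.** *Let the loss satisfy Assumption 1.*

*(a) For every prior $q$, the loss is $\{q\}$-universal if and only if $\ell_q$ is not convex.*

*(b) If $\ell_c$ is non-convex for every $c\ne0$, the loss is universal for the set of all priors. This holds for every bounded loss, and in particular for GJM.*

**Remark.** The two sides of (a) are exponentially far apart. Detecting one marked example among $N$ needs a budget polylogarithmic in $N$ on the non-convex side, and $\Omega(N)$ on the convex side. In particular, no sensitivity bound of order $B/N$ holds for GJM, even on linear models. Convexity in $\hat y$ cannot replace the convexity in the weights used by Hardt et al. (2016).

**Corollary 1.** *Consider a polynomial-time algorithm that maps $N$ examples to a classifier $\arg\max W\phi(x)$, where $\phi$ is fixed and $W,\phi$ have polynomial size and polynomially bounded integer entries. There is a linear model of polynomial size, drawn independently of the data, with the following property. After polynomially many SGD steps with the GJM loss on $N$ i.i.d. examples, its expected test error is within $1/N$ of that of the algorithm. This holds for every training distribution, every test distribution, and every error measure with values in $[0,1]$.*

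**Remark.** The restriction to linear classifiers concerns only the final prediction. The proof stores each output bit of the circuit in a weight. With a fixed decoder that rounds the weights and evaluates the hypothesis they encode, every polynomial-time learner is covered.

## 7. Evaluation on Two Tasks

We compare the losses on two synthetic tasks. The comparisons are proved, and we report no experiments.

### 7.1. Settings

In both tasks, the input contains $d$ irrelevant uniform bits and determines a vector $a(x)\in\{0,1\}^d$. The label depends on $\chi_\pi(x)=(-1)^{\langle\pi,a(x)\rangle}$ for an unknown $\pi\in\{0,1\}^d$.

*Age task.* The rest of the input is a uniform vector $a(x)$. There are $K=d^2$ ages with one-hot labels. The true age is $K$ if $\chi_\pi(x)=1$, and $1$ otherwise.

*Binary task.* Here $K=2$ and $d=k^2$. The rest of the input consists of $k$ independent uniform indices in $\{1,\dots,d\}$, and $a(x)$ lists their multiplicities modulo two. The class is given by $\chi_\pi(x)$. The approximation of such parities by halfspaces follows Daniely (2016).

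### 7.2. Evaluation

**Theorem 2.** *The following hold for all large $d$ and $k$. Upper bounds hold for every $\pi$. Lower bounds hold on average over $\pi$, for every differentiable convex loss, every linear model, and all $\tau$ and $T$.*

*(a) On the age task, some linear model trained with GJM has expected MAE at most $d+1$, with $n,N,T\le\operatorname{poly}(d)$ and $\Gamma\le1/d$. With a convex loss and $N\le2^d$, the expected MAE is at least*
$$\frac{d^2-1}{2}\big(1-2^{-d/2}-8\Gamma\big).$$

*(b) On the binary task, every bounded loss satisfying Assumption 1 attains expected error at most $0.01$ on some linear model, with $n,N,T\le k^{O(\sqrt k)}$ and $\Gamma\le1/k$. With a convex loss and $N\le k^k$, the expected error is at least $\frac12(1-k^{-k/2}-8\Gamma)$.*

At these sample sizes, a convex loss with a small certificate does almost no better than guessing. GJM solves both tasks under the same constraint.

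## 8. Conclusion and Future Work

For linear models and a given class prior, convexity of the averaged loss decides whether SGD is universal. Bounded losses such as GJM are universal, and their advantage over convex losses can be exponential.

As in earlier universality theorems, the features are constructed for the purpose. The results do not explain the gains measured for particular networks on face images. The construction reproduces the predicted class, and does not give calibrated probabilities. Theorem 2 says nothing about convex losses when $\Gamma$ is large, and we leave open whether they can reproduce every learner when the budget may be polynomial in $N$.

## References

Abbe, E. and Sandon, C. Polynomial-time universality and limitations of deep learning. *Communications on Pure and Applied Mathematics*, 2023.

Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. In *NeurIPS*, 2021.

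Akbari, A., Awais, M., Bashar, M., and Kittler, J. How does loss function affect generalization performance of deep learning? Application to human age estimation. In *ICML*, 2021.

Amir, I., Livni, R., and Srebro, N. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. In *NeurIPS*, 2022.

Auer, P., Herbster, M., and Warmuth, M. K. Exponentially many local minima for single neurons. In *NIPS*, 1995.

Bousquet, O. and Elisseeff, A. Stability and generalization. *Journal of Machine Learning Research*, 2002.

Chatziafratis, V., Roughgarden, T., and Wang, J. R. On the computational power of online gradient descent. In *COLT*, 2019.

Chornomaz, B., Moran, S., and Waknine, T. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.

Daniely, A. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

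Eppstein, D. and Goodrich, M. T. Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters. *IEEE Transactions on Knowledge and Data Engineering*, 2011.

Fearnley, J., Goldberg, P. W., Hollender, A., and Savani, R. The complexity of gradient descent: CLS = PPAD ∩ PLS. In *STOC*, 2021.

Feldman, V., Guzmán, C., and Vempala, S. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In *SODA*, 2017.

Geng, X. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 2016.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

Lenstra, A. K., Lenstra, H. W., and Lovász, L. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 1982.

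Long, P. M. and Servedio, R. A. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.

Malach, E., Kamath, P., Abbe, E., and Srebro, N. Quantifying the benefit of using differentiable learning over tangent kernels. In *ICML*, 2021.

# Supplementary Material

## A. Proof of Lemma 1

The $k$-th term of the loss is at most $\max(y_k,\hat y_k)$, so the loss is at most $2$. Since $1/\alpha>1$ and $\nabla_u\hat y_k^\alpha=\alpha\hat y_k^\alpha(e_k-\hat y)$, the loss is continuously differentiable, with gradient norm at most $2K$.

Suppose that $\nabla\ell_c\equiv0$. Then $\ell_c$ is constant as a function of $\hat y$ on the open simplex. Set $\hat y_k=t$, and set the other coordinates to $(1-t)/(K-1)$. Differentiate in $t$, multiply by $t^{1-\alpha}$, and let $t\to0$. The terms other than the $k$-th have bounded derivatives, so only the $k$-th survives. We obtain
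$$\sum_ac_a(y_k^a)^{1-\alpha}=0\quad\text{for every }k.$$
For $\sigma=0$, the matrix of this system is the identity. Otherwise it is the Gaussian kernel matrix $\big(e^{-(1-\alpha)(a-k)^2/2\sigma^2}\big)$, which is positive definite, times a positive diagonal matrix. Hence $c=0$. ∎

## B. Proof of Lemma 2

For small $\sigma_0$, both the independence and the non-convexity hypotheses hold for $\bar\ell$. Otherwise, take violating unit vectors $c$ along a sequence $\sigma_0\to0$ and pass to a convergent subsequence. Since $\bar\ell\to\ell$ and $\nabla\bar\ell\to\nabla\ell$ pointwise, the limit violates the same hypothesis for $\ell$.

Fix such a $\sigma_0$. All derivatives of $\bar\ell$ of positive order are bounded, because $\nabla\bar\ell$ is the Gaussian convolution of a bounded function.

Let $\mathcal Q_0$ consist of the single prior, or of the vertices of the simplex, as the case may be. Consider the convex cone generated by the vectors
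$$\Big(\big(\partial_e\bar\ell(b,y)\big)_{y\in\mathcal Y},\ \big(\partial_e^i\bar\ell_q(b)\big)_{q\in\mathcal Q_0,\,2\le i\le5}\Big),\qquad b,e\in\mathbb R^K,$$
where $\partial_e$ is the directional derivative. It suffices to show that this cone is the whole space.

If it is not, it lies in a closed half-space through the origin. Then there are $c^1\in\mathbb R^{\mathcal Y}$ and $c^2,\dots,c^5\in\operatorname{span}\mathcal Q$, not all zero, with
$$\sum_{i=1}^5\partial_e^i\bar\ell_{c^i}(b)\ge0\quad\text{for all }b,e.$$
Let $i$ be the largest index with $c^i\ne0$. Scaling $e$ to infinity gives $\partial_e^i\bar\ell_{c^i}\ge0$ everywhere, for every $e$.

- If $i=1$, using both $e$ and $-e$ gives $\nabla\bar\ell_{c^1}\equiv0$. This contradicts independence.
- If $i=2$, then $\bar\ell_{c^2}$ is convex, a contradiction.
- If $i\ge3$, let $f$ be the restriction of $\bar\ell_{c^i}$ to a line. Then $f^{(i-2)}$ is convex and bounded, hence constant. So $f$ is a polynomial with bounded derivative, and is affine. Thus $\bar\ell_{c^i}$ is convex, again a contradiction. ∎

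## C. Proof of Lemma 3

Let $R_t^2=\mathbb E\|w_t-\bar w_t\|^2$. Expand one update, condition on $\mathcal S$ and the past, and apply the Cauchy-Schwarz inequality. This gives
$$R_{t+1}^2\le R_t^2+2\lambda\eta R_t+4\lambda^2\gamma^2.$$
Hence $R=\max_{t\le T}R_t$ satisfies $R^2\le2\tau\eta R+4\gamma^2\tau^2/T$, which implies the claim. ∎

## D. Proof of Lemma 4

Put $m=\|w\|_\infty$ and $\beta=32n\rho^2\le\rho/30$. When $m\le2$, we have $|A_j|\le8m$ and $|\partial A_j/\partial w_i|\le16|w_i|$. Therefore (3) gives
$$\dot s=s-s^3+\nu\kappa_s+r_s,\qquad \dot v_j=-\rho v_j+v_j^2-v_j^3+\rho^2A_j+r_j,\tag{4}$$
where the remainder in coordinate $i$ satisfies
$$|r_i|\le\beta|w_i|+\rho^3(m+\nu)\le\beta|w_i|+3\rho^3.$$
Near each face of the box $m\le2$, the cubic term makes the velocity point strictly inward. The path therefore stays in the box.

**Amplification.** We have $v^2-v^3\le v/4$ for $v\ge0$, and $v^2-v^3\ge0$ for $v\le0$. So (4) implies $\dot m\le(1+\rho)m+3M\nu$ almost everywhere.

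Let $t_1=\log(N/\rho)$. Then $\rho t_1\le\rho M+\rho\log(1/\rho)\le0.01$. By Grönwall's inequality, on $[0,t_1]$,
$$m+\nu\le4M\nu e^t\le4M\rho^2\le\rho.$$
On this interval, $|r_s-s^3|\le34n\rho^2\cdot4M\nu e^t$. Variation of constants now gives
$$\big|e^{-t_1}s(t_1)-\nu\kappa_s(1-e^{-t_1})\big|\le136\,(nM\rho)(\rho t_1)\,\nu\le0.01\nu.$$
Write $\bar s=s\operatorname{sign}\kappa_s$. Since $\nu e^{t_1}=\rho^2$, we get $\bar s(t_1)\ge\rho^2/2$.

For $\rho^2/2\le\bar s\le0.9$, equation (4) gives
$$\dot{\bar s}\ge(0.19-\beta-6\rho)\,\bar s\ge\bar s/10.$$
So $\bar s\ge0.9$ from time $t_1+10\log(2/\rho^2)\le\rho^{-2}$ on. The velocity is negative at $\bar s=1.1$, so $\bar s\in[-\rho,1.1]$ at all times.

A false literal has activity $(\bar s^2-\bar s^3)/2$, whose absolute value never exceeds $0.08$. A true literal has activity $(\bar s^2+\bar s^3)/2$. This is always nonnegative, and it exceeds $0.6$ from time $\rho^{-2}$ on.

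**Barriers.** Every activity lies in $[-0.08,16]$. By (4), the velocity of a gate is positive at $v_j=-\rho/4$ and negative at $v_j=1+2\rho$. Each gate stays between these two values.

**False gates.** We show by induction along the circuit that a false gate has $|v_j|\le\rho/4$ at all times. Its activity is at most $0.08$. This was shown above for literals, and for AND and OR gates it follows from the induction hypothesis. At $v_j=\rho/4$, we therefore have
$$\dot v_j\le\rho^2\Big(-\frac14+\frac1{16}+0.08+\frac1{120}+3\rho\Big)<0.$$

**True gates.** Suppose that $A_j\ge0.6$ from some time on. The function $v^2-v^3-\rho v-\beta|v|$ is nonnegative on $[-\rho/4,0]$ and on $[2\rho,1-2\rho]$. On $[0,2\rho]$, it is at least $0.99v^2-1.04\rho v\ge-0.28\rho^2$.

Hence $\dot v_j\ge0.3\rho^2$ whenever $v_j\le1-2\rho$. Within a further time $4/\rho^2$, the gate enters $[1-2\rho,1+2\rho]$, and it stays there. Once its true predecessors have done so, a true AND or OR gate has activity at least $(1-2\rho)^4>0.6$. By induction, all gates have settled by time $(4n+1)/\rho^2\le t_*$. ∎

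## E. Proofs of Theorem 1 and Corollary 1

### E.1. Non-convex losses

We first check the hypothesis of Lemma 2. In (a), suppose that $\ell_q$ is not convex. It is not concave either, since a nonnegative concave function on $\mathbb R^K$ is constant. So no nonzero multiple of it is convex. In (b), the hypothesis is assumed. It holds for a bounded loss, because a bounded convex $\ell_c$ is constant, which forces $c=0$ by Assumption 1.

Below, $C$ denotes constants that depend only on the loss and $\mathcal Q$.

**Step 1: From examples to counts.** Encode each example as a positive integer $\langle z\rangle$ with $O(M)$ bits. For each exponent $0\le j\le M$ and each bit position, define a function $h(z)\in\{0,1\}$. It equals that bit of $\langle z\rangle^j$ if the filter accepts the input of $z$, and it is zero otherwise.

There are polynomially many such functions. Their counts $c_h=\sum_{z\in\mathcal S}h(z)$ lie in $\{0,\dots,M\}$. The counts give the number of accepted examples and the first $M$ power sums of their codes. Newton's identities then give the monic polynomial whose roots are these codes. Polynomials over $\mathbb Q$ can be factored in deterministic polynomial time (Lenstra et al., 1982), so the sorted list can be recovered in polynomial time.

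Introduce one circuit input $s_{h,\theta}$ for each $h$ and each $\theta\in\{1,\dots,M\}$, and put
$$\kappa_{h,\theta}=2c_h-2\theta+1.$$
Then $1\le|\kappa_{h,\theta}|\le2M$, and $\kappa_{h,\theta}>0$ exactly when $c_h\ge\theta$. From these signs, a circuit of polynomial size computes the binary digits of the positive and negative parts of $W$. By computing every gate together with its negation, we put this circuit in the form required by Lemma 4, with $n=\operatorname{poly}(M)$.

Set $\rho=1/(1000nKM^3)$ and $\nu=\rho^3/N$, and define
$$U(w,z)=V(w)+\sum_{h,\theta}\nu(2\theta-1)s_{h,\theta}-2\rho^3\sum_{h,\theta}h(z)\,s_{h,\theta}.\tag{5}$$
The average of $\nabla U$ over $\mathcal S$ is $\nabla V-\nu\kappa$.

**Step 2: From polynomials to blends.** The first two terms of (5) contain $O(n)$ monomials of degrees one to five. Apply the polarization identity
$$t_1\cdots t_i=\frac1{2^ii!}\sum_{\varepsilon\in\{\pm1\}^i}\varepsilon_1\cdots\varepsilon_i\,(\varepsilon_1t_1+\dots+\varepsilon_it_i)^i.$$
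The two terms become a sum of $O(n)$ expressions $\pm a\langle\psi,w\rangle^i$, with $0\le a\le1$, $\|\psi\|_1\le5$ and $1\le i\le5$.

For each of the ten polynomials $P(t)=\pm t^i$, fix a blend $G_P$ from Lemma 2, with $r_y=P'(0)$ for all $y$ and $r^{(j)}=P^{(j)}(0)$. Suppose that the label frequencies $\hat q$ are within $\zeta$ of some $q\in\mathcal Q$. Then
$$\Big|\sum_y\hat q_y\,\partial_tG_P(t,y)-P'(t)\Big|\le C\big(|t|^5+\zeta|t|\big).$$
The first term is the Taylor remainder at the prior $q$. The second bounds the effect of replacing $q$ by $\hat q$. That effect vanishes at $t=0$, because $\partial_tG_P(0,y)$ does not depend on $y$.

For a parameter $L\ge1$, replace each $P(t)$ by $L^iG_P(t/L,y)$. The error in its derivative, averaged over $\mathcal S$, is at most $C(|t|^5/L+L^3\zeta|t|)$.

For the last term of (5), fix blends $H_{y'}$ with $\partial_tH_{y'}(0,y)=-\mathbf 1\{y=y'\}$. Replace $-h(x,y)\,s$ by
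$$\sum_{y'}h(x,y')\,L\,H_{y'}(s/L,y).$$
For every example, the error in the derivative is at most $C|s|/L$.

These replacements turn $U$ into a function
$$\Phi(w,z)=\sum_l\omega_l(x)\,\bar\ell(b_l+J_lw,y),$$
with $\omega_l(x)\ge0$, $\sum_l\omega_l(x)\le\Omega:=CnL^5$ and $\|J_l\|\le C$. The label enters only through the loss. For $\|w\|_\infty\le3$, the total error in the averaged gradient is at most $Cn(1/L+L^3\zeta)\|w\|_\infty$. Choose $L$ to be a large constant times $n/\rho^3$, and choose $\zeta=L^{-4}$. Then
$$\Big\|\frac1N\sum_{z\in\mathcal S}\nabla\Phi(w,z)-\nabla V(w)+\nu\kappa\Big\|_\infty\le\frac{\rho^3}2\|w\|_\infty.\tag{6}$$

**Step 3: The model.** Let $Z=3M\Omega$. Let $W(w)$ be the linear function of $w$ that assembles $W$ from the output gates. On input $x$, the model draws a standard Gaussian $g$ and selects a branch.

With probability $\omega_l(x)/Z$, the logits are $b_l+J_lw+\sigma_0g$. With the remaining probability, which is at least $1-1/(3M)$, they are
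$$\epsilon\Big(W(w)\phi(x)-\frac{(1,2,\dots,K)}{2K}+\frac{g}{100K^2M}\Big).\tag{7}$$
Choose $\epsilon=1/(N\operatorname{poly}(M))$ so that the stochastic gradients in branch (7) have norm at most $\rho^3\nu/(2Z)$. By (6), for $\|w\|_\infty\le3$,
$$\|ZD_{\mathcal S}(w)-\nabla V(w)+\nu\kappa\|_\infty\le\frac{\rho^3}2\big(\|w\|_\infty+\nu\big).\tag{8}$$

Take $\tau=Zt_*$. We have $\gamma\le C$. The branch probabilities do not depend on $w$, and in each branch a change of $w$ shifts a spherical Gaussian. The resulting total variation distance is at most the length of the shift divided by the standard deviation. The factor $\epsilon$ cancels in this ratio. Thus $\Lambda$, and hence $B$, is bounded by a polynomial in $M$ alone.

**Step 4: SGD follows the flow.** Write
$$w_t=-\lambda\sum_{j<t}D_{\mathcal S}(w_j)+X_t,$$
where $X_t$ is a martingale with increments of norm at most $2\lambda\gamma$. Doob's inequality gives $\mathbb E\max_t\|X_t\|^2\le16\gamma^2\tau^2/T$.

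Let $\mu$ be a small constant times $\rho^3\nu/n$, and let $T\ge N^2\operatorname{poly}(M)$. Then $\lambda\gamma\le\mu$, and $\max_t\|X_t\|\le\mu$ with probability at least $1-1/(3M)$. Assume that this event holds.

Let $\hat w$ be the piecewise linear path that equals $w_t-X_t$ at time $t\lambda/Z$. On its $t$-th piece, it is within $2\mu$ of $w_t$ and has velocity $-ZD_{\mathcal S}(w_t)$. On the box $\|w\|_\infty\le3$, the field $\nabla V$ is $O(n)$-Lipschitz in the maximum norm. Hence (8) and the choice of $\mu$ show that $\hat w$ satisfies (3). By Lemma 4, every gate coordinate of $w_T$ is within $3\rho$ of its Boolean value.

**Step 5: Prediction.** Each entry of $W(w_T)$ is within $12\rho M$ of the corresponding entry of $W$. So each score is within $12\rho M^3<1/(8K)$ of the learner's score.

The learner's scores are integers. After the offset in (7), its chosen class leads all others by at least $1/(2K)$. By Chebyshev's inequality, every coordinate of the noise inside the parentheses in (7) has absolute value below $1/(10K)$, except with probability at most $1/(3M)$. In that case, branch (7) predicts the learner's class.

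Failure can come from the martingale, the choice of branch, or this noise. The three probabilities sum to at most $1/M$, which proves universality.

### E.2. Convex losses

Suppose that $\ell_q$ is convex, and let $N=2^M$. Fix two inputs $x_0\ne x_1$. Consider the learner that accepts only $x_1$, and predicts class $2$ if its list is nonempty and class $1$ otherwise.

Let $\mathcal S$ consist of $N$ copies of $x_0$, with label frequencies within $|\mathcal Y|/N$ of $q$. Obtain $\mathcal S'$ by changing one input to $x_1$. For large $M$, both sets are covered by Definition 4.

For any linear model, let $D(w)=\mathbb E_\xi\nabla_w\ell_q(u(w,x_0,\xi))$. By convexity, $\langle D(w)-D(w'),w-w'\rangle\ge0$ for all $w,w'$. Both $D_{\mathcal S}$ and $D_{\mathcal S'}$ are uniformly within $\eta=(|\mathcal Y|+2)\gamma/N$ of $D$. So Lemma 3 applies to both sets, with the same reference sequence $\bar g_t=D(\bar w_t)$.

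For $T\ge N^2$, the laws of the two predictions are therefore within $4(|\mathcal Y|+3)B/N$ in total variation. Reproducing the learner requires distance at least $1-2/M$. Hence $B=\Omega(N)=\Omega(2^M)$, and the loss is not $\{q\}$-universal. ∎

### E.3. Proof of Corollary 1

Draw the algorithm's random bits and a uniform permutation, and build both into a circuit that runs the algorithm on the permuted sorted list. On i.i.d. data, this does not change the law of the output. With the filter that accepts everything, the circuit defines a learner of polynomial size $M\ge N$. By Lemma 1 and Theorem 1(b), the trained model agrees with it at each test point with probability at least $1-1/N$. ∎

## F. Proof of Theorem 2

**Upper bounds.** For $d^3\le N\le2^d$, choose $j$ with $d^3\le N2^{-j}<2d^3$. Let the filter accept the inputs whose first $j$ irrelevant bits are zero. Except with probability $e^{-\Omega(d^3)}$, it accepts between $d^3/2$ and $4d^3$ examples. Their relevant parts are i.i.d. with the original distribution.

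Gaussian elimination finds a vector $\pi'$ consistent with their labels. By a union bound, $\Pr_x[\chi_{\pi'}\ne\chi_\pi]\le1/d$, except with probability $2^de^{-d^2/2}$.

*Age task.* Distinct parities disagree on half of the inputs, so $\pi'=\pi$. Let $t=\langle\pi',a(x)\rangle$, computed over the integers. For $i=0,\dots,d$, give the score $2it-i^2$ to age $K-i$ if $i$ is even, and to age $i$ if $i$ is odd. Give all other ages the score $-1$. These scores are linear in $(a(x),1)$, and the largest occurs at $i=t$. The predicted age is thus within $d$ of the true age. This is a learner of size $M=\operatorname{poly}(d)$, and we may take $M\ge d^3$.

Since $K$ grows with $d$, we must check the dependence on $K$ in Section E.1. With one-hot labels, the GJM loss depends only on the predicted probability of the true class. On logits of the form
$$\big(u_1,\ u_2-\log(K-2),\ \dots,\ u_2-\log(K-2),\ u_3\big),$$
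the loss for ages $1$ and $K$ therefore equals the three-class GJM loss. Take all blends, together with their Gaussian noise, inside this family. Their constants then do not depend on $K$, and the remaining steps depend on $K$ polynomially. The expected MAE is at most $d+K(1/M+e^{-\Omega(d^2)})\le d+1$.

*Binary task.* Let $t$ be the number of the $k$ indices at which $\pi'$ equals one, so that $\chi_{\pi'}=(-1)^t$. Let $I$ be the set of integers in $[0,k]$ within $3\sqrt k$ of $\mathbb E t$. By Hoeffding's inequality, $\Pr[t\notin I]\le2e^{-18}$.

For a suitable sign, the polynomial $P(t)=\pm\prod_{i\in I}(2t-2i-1)$ has the sign of $(-1)^t$ on $I$. It has degree $O(\sqrt k)$ in the $d$ multiplicities of the indices. Use their monomials as features, and use $\pm P$ as the two scores. The number of features, their values and the coefficients are all at most $k^{O(\sqrt k)}$. This gives a learner of size $M=k^{O(\sqrt k)}$. By Theorem 1(b), the expected error is at most $2e^{-18}+o(1)$.

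In both tasks, the bound on $B$ does not depend on $N$. Taking $N$ and $T$ to be large enough polynomials in $M$ gives the stated bounds on $\Gamma$.

**Lower bounds.** Let $\delta=\Pr[a(x)=a(x')]$ for independent inputs $x,x'$. In the age task, $\delta=2^{-d}$. In the binary task, a collision requires the $2k$ indices to split into equal pairs, so $\delta\le(2k-1)!!\,d^{-k}\le k^{-k}$. For uniform $\pi$ and any vector-valued $f$,
$$\mathbb E_\pi\big\|\mathbb E_x\chi_\pi(x)f(x)\big\|^2=\mathbb E_{x,x'}\big[\mathbf 1\{a(x)=a(x')\}\langle f(x),f(x')\rangle\big]\le\delta\sup\|f\|^2.\tag{9}$$

Let $D_0$ be the mean gradient when the two labels are equally likely and independent of $x$. Take $\bar g_t=D_0(\bar w_t)$. This reference sequence depends on neither $\pi$ nor $\mathcal S$. By (9) and the independence of the examples,
$$\mathbb E\|D_{\mathcal S}(\bar w_t)-\bar g_t\|^2\le\gamma^2(\delta+1/N).$$
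The empirical loss is convex, so Lemma 3 applies with $\eta_t=\|D_{\mathcal S}(\bar w_t)-\bar g_t\|$. The stated bounds on $N$ give $\delta\le1/N$. Hence $\Lambda\,\mathbb E\|w_T-\bar w_T\|\le4\Gamma$.

Map the predicted class affinely to $Y\in[-1,1]$, so that the correct class maps to $\chi_\pi(x)$. At $\bar w_T$, inequality (9) gives $\mathbb E[\chi_\pi Y]\le\sqrt\delta$. At $w_T$, it follows that $\mathbb E[\chi_\pi Y]\le\sqrt\delta+8\Gamma$.

The absolute error in the age task equals $(K-1)(1-\chi_\pi Y)/2$, and the error in the binary task equals $(1-\chi_\pi Y)/2$. Both lower bounds follow. ∎
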